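# A single-weight obstruction to minimal encoding in three-layer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of sign units which translate N binary patterns of length N into N others through R = ⌈log₂ N⌉ binary hidden units are considered. A theorem of Elizalde, Gómez and Romeo says that this cannot be done for arbitrary alphabets when the hidden layer carries the binary code of the pattern label. It is proved here for all N ≥ 4 at once, from the sign of one weight, by an example which rules out both steps of the network. When the hidden code may be freely chosen, the impossibility is shown to hold exactly for N = 4 and N ≥ 6. A short derivation of the same authors' formula for the accessibilities at N = 2^R is also given.

## 1 Introduction.

A layer of R binary neurons has 2^R states, so ⌈log₂ N⌉ neurons suffice to tell N patterns apart. A feed-forward network, however, must also write those states and read them, using only weighted sums and thresholds. In [Elizalde et al 91] it was shown that one step each way is enough for unary alphabets, but not for arbitrary ones. The latter statement is the theorem of that paper, and our main subject.

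The original proof uses two examples with N = 4. For the output step, it appeals to the impossibility of computing XOR with a simple perceptron [Minsky and Papert 69]. For the input step, it takes linearly dependent patterns and derives incompatible bounds on a threshold. The extension of each example to larger N is then indicated. A related result appears in [Melkman et al 20, Theorem 16], where the hidden code is free and the obstruction is a pair of opposite vertices of the cube. That construction needs N = 2^R and patterns of length N(N−1)/2. Counting bounds for deeper decoders are given in [Akutsu and Melkman 21].

Our proof rests on a classical observation: a threshold unit is monotone in each of its inputs (see [McNaughton 61, Muroga 71]). The obstruction is still of XOR type, and no novelty is claimed for that principle. The simplification comes from the choice of alphabet, which is the hidden code itself with two words exchanged. Since an exchange is its own inverse, the two steps of the network face the same task and fail for the same reason. One example thus replaces two, no perceptron theorem is quoted, the thresholds play no part, and general N takes no further argument.

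In section 2.1 we give this proof. Section 2.2, on which it does not depend, treats free hidden codes, the exceptional size N = 5 being left to appendix A. In section 3 we derive the accessibility formula, whose original proof occupies two appendices. Section 4 contains the conclusions.

## 2 The encoding problem.

Let N ≥ 2 and R = ⌈log₂ N⌉. An *alphabet* is a list of N different patterns in {−1,+1}^N. A unit which reads the state x of the preceding layer takes the value

$$
\operatorname{sign} h(x), \qquad h(x)=\sum_l \omega_l x_l-\theta , \tag{2.1}
$$

with arbitrary real weights and threshold. Any fixed convention sign 0 ∈ {−1,0,+1} may be adopted. Given an input alphabet {ζ^μ}, an output alphabet {S^μ} and a permutation τ, the scheme under study is

$$
\zeta^\mu\;\longrightarrow\;\sigma^\mu\;\longrightarrow\;S^{\tau(\mu)},\qquad \mu=1,\dots,N, \tag{2.2}
$$

where each arrow is one layer of units (2.1).

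### 2.1 The binary hidden code.

As in [Elizalde et al 91], σ^μ ∈ {−1,+1}^R is the binary expansion of μ−1, with − and + standing for 0 and 1. The least significant digit is in position R.

**Theorem 1:** *For every N ≥ 4 and every τ there are input and output alphabets for which neither step of (2.2), with this hidden code, can be realized.*

**Proof:** Take the list σ¹, σ², σ⁴, σ³, σ⁵, …, σ^N, in which the third and fourth words are exchanged, and append N−R minus signs to each word. Let ζ^μ = S^{τ(μ)} be the μth word obtained. Between μ = 1 and 2, and between μ = 3 and 4, only the Rth unit of each layer changes:

| μ | input unit R | hidden unit R | output unit R |
|:-:|:-:|:-:|:-:|
| 1 to 2 | rises | rises | rises |
| 3 to 4 | falls | rises | falls |

In either step, the weight joining the two Rth units must be positive by the first row and negative by the second. ∎

Both obstructions of the original proof are contained in this statement. The input alphabet defeats the scheme whatever the outputs are, and the output alphabet defeats it whatever the inputs are.

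The range N ≥ 4 cannot be enlarged. On two or three different patterns x^μ of length n, any assignment of signs is either constant or singles out one pattern x^ν. Constants are produced by a threshold alone, and the other assignments by

$$
\pm\operatorname{sign}\,(x^\nu\cdot x-n+1). \tag{2.3}
$$

Hence both steps are always possible for N = 2, 3. For the same reason, no counterexample can involve fewer than the four patterns used above.

The only property of the sign function needed in the proof is that it is non-decreasing. The argument therefore applies also at finite temperature, where the probability of +1 is a non-decreasing function of the field. In each step, even with the preceding layer in its correct state, unit R is right with probability at most 1/2 for one of the first four patterns.

### 2.2 Arbitrary hidden codes.

One may ask whether the difficulty disappears when the σ^μ are replaced by words c^μ ∈ {−1,+1}^R adapted to the alphabets. From now on τ is absorbed into the labelling.

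**Theorem 2:** *If N = 4 or N ≥ 6, there is an output alphabet which cannot be obtained in one step from any words c¹, …, c^N ∈ {−1,+1}^R. If N = 2, 3 or 5, every pair of alphabets can be encoded through a suitable choice of such words.*

**Proof:** Say that four different vertices of the cube form a *parallelogram* if a + b = c + d. Any field then satisfies

$$
h(a)+h(b)=h(c)+h(d). \tag{2.4}
$$

Consequently no unit can take one sign on a, b and the opposite sign on c, d. This is the usual summability obstruction of threshold logic [Muroga 71]. In a) and b) below we suppose that the stated output alphabet has been obtained, so that the c^μ are all different.

**a) N = 2^R ≥ 4, and N = 6, 7**

We adapt the opposite-vertex idea of [Melkman et al 20] to patterns of length N. Let S¹ = (+,…,+), and for μ ≥ 2 let S^μ have a single plus sign, in position μ. Output unit i ≥ 2 is then positive for the patterns 1 and i only. By (2.4), c¹ belongs to no parallelogram of code words, since the vertex opposite to it would be some c^i.

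If N = 2^R, every vertex is a code word. The pair ±c¹ and any other pair of opposite vertices form a parallelogram, which is a contradiction.

If N = 6 or 7, at most two vertices of the three-dimensional cube are unused. When −c¹ is used, so are both members of some other opposite pair, and we conclude as before. When −c¹ is unused, there is at most one further unused vertex, and it cannot lie on all three faces through c¹. One of those faces is then a parallelogram of code words.

**b) N ≥ 9**

Now R ≥ 4 and 2^{R−1} < N. Label 2^{R−1} of the output patterns, and as many output units, by vectors u, v ∈ 𝔽₂^{R−1}, and put

$$
S^u_v=(-1)^{u\cdot v}. \tag{2.5}
$$

Complete these entries in any way to an alphabet.

The words c^u fill half of the cube. Hence, fixing the first R−4 coordinates suitably, we find eight of them in a four-dimensional subcube. We show that these eight contain a parallelogram, by the count of sums and differences customary for Sidon sets (cf. [Lindström 69]).

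Two different pairs of vertices with the same sum, or with the same difference up to sign, form a parallelogram. Indeed, they cannot share a vertex, since no vertex is the midpoint of two others. The pairs which disagree in a given set of k coordinates have 2^{4−k} possible sums and 2^{k−1} possible differences up to sign. Without a parallelogram there would therefore be at most

$$
\sum_{k=1}^{4}\binom4k\min\{2^{4-k},\,2^{k-1}\}=4+12+8+1=25 \tag{2.6}
$$

pairs, whereas eight words give 28.

Thus c^p + c^q = c^r + c^s for four different labels p, q, r, s. The vector p+r is none of 0, p+q, r+s, p+q+r+s, because each of these equalities would identify two labels. So there is a v with

$$
v\cdot(p+q)=v\cdot(r+s)=0,\qquad v\cdot(p+r)=1. \tag{2.7}
$$

This is the well-known (2,2)-separating property of the simplex code (for separating systems see [Friedman et al 69]). Output unit v takes one sign on c^p, c^q and the other on c^r, c^s, against (2.4).

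**c) N = 2, 3, 5**

The first two sizes are settled by (2.3), and the third in appendix A. ∎

## 3 Accessibilities.

We turn to the unary encoder of [Elizalde et al 91] with N = 2^R. Its input thresholds vanish, and an arbitrary input ξ ∈ {−1,+1}^N produces the vector of hidden fields

$$
h(\xi)=(h_1,\dots,h_R)=\sum_{k=1}^N\xi_k\,\sigma^k. \tag{3.1}
$$

The hidden pattern is *non-spurious* if no h_j vanishes. The *accessibility* A(σ^μ) is the fraction of the 2^N inputs whose fields are all non-zero and have the signs of σ^μ. Let F be the number of inputs giving a non-spurious pattern, and f_k the number with h₁ = … = h_k = 0.

**Theorem 3:** *For N = 2^R,*

$$
F=2^N+\sum_{k=1}^R(-1)^k\binom Rk f_k,\qquad A(\sigma^\mu)=\frac{F}{N\,2^N}. \tag{3.2}
$$

**Proof:** Let g permute the R coordinates and reverse some of their signs. Since the σ^k are all the vertices of the cube, g permutes them. Permuting the input units in the same way gives a bijection ξ ↦ ξ′ with h(ξ′) = g h(ξ). It follows that any k prescribed fields vanish for exactly f_k inputs, and that the N non-spurious patterns occur equally often. The latter fact is the second formula. The first is ordinary inclusion–exclusion, obtained by expanding the product in

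$$
F=\sum_\xi\prod_{j=1}^R\bigl(1-\delta_{h_j(\xi),0}\bigr). \qquad ∎
$$

The first formula is eq. (3.21) of [Elizalde et al 91]. The quantity F/2^N in their eq. (3.22) is the sum of the N accessibilities, and has to be divided by N to give each one. For instance, if N = 2 then h₁ = ξ₂ − ξ₁, so F = 2 and each accessibility is 1/4.

## 4 Conclusions.

With the binary hidden code, exchanging two code words is enough to defeat both steps of the minimal three-layer scheme for every N ≥ 4, since one weight would need to have both signs. If the binary hidden words may be adapted to the alphabets, the scheme becomes universal for just one further size, N = 5. For N = 2^R, the accessibilities of the unary encoder follow from the symmetry of the cube and the expansion of one product.

## A Appendix: Five patterns.

### A.1 Signs obtainable on five vertices.

Let x¹, …, x⁵ be different vertices of a cube of any dimension. A column of signs (s₁, …, s₅) *splits off* a pair of labels if it takes one value on that pair and the opposite value on the other three. We claim that every column is produced by a unit (2.1), except possibly those splitting off one of at most two disjoint pairs, which we call *exceptional*.

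An affine plane projects injectively onto some two coordinates, and so contains at most four vertices. The x^μ therefore have affine dimension at least three, and the possible vectors of fields (h(x^μ))_μ form a subspace of ℝ⁵ of dimension at least four. If it is all of ℝ⁵, there is nothing to prove. Otherwise it is the orthogonal complement of the vector λ ≠ 0, unique up to a factor, for which

$$
\sum_\mu\lambda_\mu=0,\qquad\sum_\mu\lambda_\mu x^\mu=0. \tag{A.1}
$$

If the products s_μλ_μ include both signs, there are numbers t_μ > 0 with Σ t_μ s_μ λ_μ = 0. The fields t_μ s_μ then produce the column. Hence a column can fail only if, up to an overall sign, it agrees with the signs of all the non-zero λ_μ.

No vertex is a convex combination of others, so λ has at least two positive and two negative entries. If no entry vanishes, there is just one exceptional pair, which carries the less frequent sign. If one entry vanishes, the exceptional pairs are {μ : λ_μ > 0} and {μ : λ_μ < 0}. This proves the claim.

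### A.2 Choice of the hidden code.

Number the patterns so that the exceptional pairs of the input alphabet, if any, are among {1,2} and {3,4}. Consider the six choices

$$
(p,q)=(1,2),\ (3,4),\ (5,1),\ (5,2),\ (5,3),\ (5,4). \tag{A.2}
$$

Each of the five output columns splits off at most one pair. We may therefore select (p,q) so that no output column splits off {p,q}. Calling the remaining labels m₁, m₂, m₃, we set

$$
\begin{gathered}
c^p=(+,+,+),\qquad c^q=(-,-,-),\\
c^{m_1}=(+,-,-),\qquad c^{m_2}=(-,+,-),\qquad c^{m_3}=(-,-,+).
\end{gathered} \tag{A.3}
$$

Hidden unit j has to split off {p,m_j}. For each choice in (A.2) this pair is neither {1,2} nor {3,4}, so the first step can be realized. For the code words, relation (A.1) reads

$$
c^p+2c^q-c^{m_1}-c^{m_2}-c^{m_3}=0. \tag{A.4}
$$

Their only exceptional pair is thus {p,q}, which no output column splits off. The second step can be realized as well, and the proof of Theorem 2 is complete.
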